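# Admissibility of informative simultaneous confidence intervals for graphical test procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informative simultaneous confidence intervals of Brannath, Kluge and Scharpenberg depend on an information weight $q$, which is lowered to obtain more rejections. We ask whether these intervals can be uniformly improved without any assumption on the dependence. We consider marginally normal estimates with known standard errors, levels $\alpha\le0.15$, and graphs whose transition weights have row sums one or zero. The confidence level is shown to be exact at a parameter point if and only if an explicit matrix has spectral norm at most one. Under a connectivity condition, the intervals are admissible if and only if this holds at every point. Otherwise they are dominated by intervals that are again informative. For the Bonferroni-Holm graph with $m\ge3$ hypotheses, we find the smallest admissible $q$ in closed form. We also determine, for this graph, the rejections that monotone improvements can achieve as $q\to0$. The limiting adjusted p-values of the original intervals exceed Holm's by a factor of up to $1+1/2+\dots+1/m$. The best improvements reduce this factor to $3/2$.

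## 1 Introduction

### 1.1 Admissible simultaneous confidence intervals

The graphical procedures of Bretz et al. (2009) are a standard tool for testing several hypotheses in a clinical trial. Strassburger and Bretz (2008) and Guilbaud (2008) gave simultaneous confidence intervals (SCIs) that reproduce the decisions of such tests. Their bounds, however, often say no more than that a hypothesis was rejected. Brannath and Schmidt (2014) and Schmidt and Brannath (2014) removed this defect for special procedures. Brannath, Kluge and Scharpenberg (2024), henceforth BKS, did so for general graphs.

The BKS intervals contain an information weight $q$. The value $q=1$ gives Bonferroni intervals, and smaller values favour rejections over large bounds. The choice of $q$ is therefore treated as a trade-off. This description presupposes that nothing is wasted. We ask for which $q$ that is true, and for which $q$ some bounds could be raised without lowering any other.

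Consider the hypotheses $H_j:\theta_j\le0$, $j=1,\dots,m$. We measure each parameter in units of its known standard error and assume that its estimate is $X_j\sim N(\theta_j,1)$. The joint distribution of $X=(X_1,\dots,X_m)$ is arbitrary. Inequalities between vectors are meant component-wise.

**Definition 1.1.** Measurable lower bounds $L:\mathbb R^m\to[-\infty,\infty)^m$ are

(a) *valid* if $P(L_j(X)\ge\theta_j\text{ for some }j)\le\alpha$ for all $\theta\in\mathbb R^m$ and all joint distributions with the given marginals;

(b) *admissible* if they are valid and have no improvement. An *improvement* is a valid $L'\ge L$ that differs from $L$ on a set of positive Lebesgue measure.

**Remark 1.2.**

(i) Following BKS, we call $L$ *informative* if it is non-decreasing in $x$ and each $L_j$ is strictly increasing in $x_j$ wherever it is finite. In addition, $L_j$ must be finite if $H_j$ has no gatekeeper or one of its gatekeepers has a positive bound.

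(ii) An improvement remains valid in every smaller model, such as the multivariate normal one. Admissibility refers to the model with arbitrary dependence.

Admissibility has been studied for related problems. Vovk, Wang and Wang (2022) treat the merging of arbitrarily dependent p-values. Goeman, Hemerik and Solari (2021) show that admissible bounds on true discoveries must come from closed testing. The preprint *Local Simultaneous True-Discovery Bounds* (2026) notes that admissible intersection tests need not give an admissible closed test. Worst-case probabilities under fixed marginals are a classical subject, see Rüschendorf (1982). The BKS method itself has been extended to group sequential trials (Kluge and Brannath, 2026), and its computation has been generalized (Brannath and Kluge, 2026). We know of no earlier result on its exact confidence level or its admissibility.

We show that both are decided by the norm of a matrix computed from the graph, admissibility under a connectivity condition. With at least three hypotheses there is then a threshold for $q$ below which the intervals are inadmissible. For the Holm example of BKS, with five hypotheses and $\alpha=0.025$, it is $q\approx0.46$.

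The next subsection recalls the intervals. Section 2 states the criterion. Section 3 applies it to two standard graphs and quantifies the possible gain for the Holm graph. Section 4 contains a discussion. The longer proofs are in the Appendix.

### 1.2 Informative bounds for graphical test procedures

A graph consists of initial levels $\alpha_j\ge0$ with sum $\alpha$ and transition weights $g_{jk}\ge0$ with $g_{jj}=0$. The following is assumed throughout.

**Assumption 1.** We have $0<\alpha\le0.15$, and every row of $(g_{jk})$ either sums to one or vanishes.

A node with a vanishing row is called *terminal*. A non-terminal node has an information weight $q_j=e^{-\lambda_j}$ with $\lambda_j>0$. In the original units of the parameter, $\lambda_j=\mathrm{SE}_j\log(1/q_j)$. For a terminal node we put $\lambda_j=0$, in accordance with Remark 2.6 of BKS. With $\bar\Phi=1-\Phi$, let
$$Q_j(\mu_j)=e^{-\lambda_j(\mu_j\vee0)},\qquad p_j(\mu_j)=\bar\Phi(x_j-\mu_j),\qquad p_j=p_j(0).$$

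For each $\mu$, BKS obtain local levels $\alpha_j^\mu$ from a dual graph. In this graph $H_j$ passes the fraction $Q_j(\mu_j)$ of its level to the shifted hypothesis $\theta_j\le\mu_j$, and the rest along its original arrows. The unshifted hypotheses are then removed by the update rule of Bretz et al. (2009).

We use the known reading of a graph as a random walk (see, for example, Hartog and Lei, 2025). The walk starts at $j$ with probability $\alpha_j/\alpha$. At each visit to a node $l$ it is stopped with probability $Q_l(\mu_l)$, and otherwise it moves according to $g$. The update rule deletes the visits to the removed node and immediate repetitions, so it preserves absorption probabilities. Hence $\alpha_j^\mu/\alpha$ is the probability of being stopped at $j$, that is,
$$\alpha_j^\mu=Q_j(\mu_j)\,y_j(\mu),\qquad y_j(\mu)=\alpha_j+\sum_k g_{kj}\{1-Q_k(\mu_k)\}\,y_k(\mu).\tag{1.1}$$
This linear system has a unique solution. Its Neumann series shows that $y(\mu)$ is continuous and non-decreasing on $[-\infty,\infty)^m$. Moreover, $\sum_j\alpha_j^\mu=\alpha$.

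From now on, $L$ denotes the BKS bounds, which arise by projecting the confidence set of the Bonferroni tests with levels $\alpha^\mu_j$. By Theorem 2.3 and Appendix B.1 of BKS, they satisfy
$$p_j(L_j)=\alpha_j^{L},\qquad j=1,\dots,m.\tag{1.2}$$
This is the only result of BKS that we need. The hypothesis $H_j$ is rejected if $L_j\ge0$.

## 2 The criterion

### 2.1 Definition of the sensitivity matrix

Let $z_a=\bar\Phi^{-1}(a)$ and $h(a)=\varphi(z_a)/a$, where $\varphi$ is the standard normal density. For a given $\theta$, abbreviate $a_k=\alpha_k^\theta$ and $Q_k=Q_k(\theta_k)$, and put
$$\gamma_k=\frac{\lambda_k}{\lambda_k+h(a_k)}\quad\text{if }\theta_k>0\text{ and }a_k>0,\qquad \gamma_k=0\quad\text{otherwise}.$$

**Definition 2.1.** For $j\ne k$, consider a walk that leaves $k$ according to $g$. At each later visit to a node $l\neq j$ it is stopped with probability $(1-\gamma_l)Q_l$, and at each visit to $j$ with probability $Q_j$. Let $\psi_{jk}$ be the probability that it is stopped at $j$, with $\psi_{jk}=0$ for terminal $k$. Put $c_{jk}=\gamma_k\psi_{jk}$ and $c_{jj}=0$. The *sensitivity matrix* is
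$$S(\theta)=\big(\sqrt{c_{jk}}\,\big)_{j,k=1,\dots,m}.$$

Each row is found by solving a linear system. The matrix depends only on $\theta\vee0$, so components $-\infty$ are allowed. We write $\|S\|$ for its largest singular value.

### 2.2 Exactness of the confidence level

Let $\alpha^*(\theta)$ be the supremum of the non-coverage probability of $L$ at $\theta$ over all joint distributions.

**Theorem 2.2.** *Under Assumption 1, $\alpha^*(\theta)=\alpha$ if $\|S(\theta)\|\le1$, and $\alpha^*(\theta)<\alpha$ if $\|S(\theta)\|>1$.*

The proof is in Appendix B, and its idea is as follows. The variables $u_j=p_j(\theta_j)$ are uniform. The Bonferroni test of $\theta$ has size $\alpha$ only if the events $u_j\le a_j$ are disjoint. After projection, such an event need not cause non-coverage. To first order, it does so when
$$a_j-u_j\ \ge\ \sum_k c_{jk}(u_k-a_k).$$
Thus a narrow rejection in coordinate $j$ counts only if other coordinates narrowly miss rejection. Each coordinate has a limited probability of narrow misses, which the other coordinates must share. The conditions for such a sharing are those of Schur's (1911) test for $\|S\|\le1$. An inequality for the normal tail shows that this first-order condition is also globally sufficient.

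### 2.3 Admissibility of the confidence bounds

**Assumption 2.** Every node has a positive initial level or can be reached along arrows from such a node. Moreover, some node $j_0$ can be reached from all other nodes.

This covers the Holm, fixed sequence and fallback procedures and every strongly connected graph, including the efficacy and safety graphs of BKS.

**Theorem 2.3.** *Let Assumption 1 hold.*

*(a) If $\|S(L(x))\|\le1$ for all $x$ in an open set $O$, then every valid $L'\ge L$ equals $L$ almost everywhere on $O$.*

*(b) If Assumption 2 holds and $\|S(\theta)\|>1$ for some $\theta$, then $L$ has a continuous and informative improvement.*

*Hence, under both assumptions, $L$ is admissible if and only if $\sup_\theta\|S(\theta)\|\le1$. The supremum may be restricted to $\theta>0$.*

The proof is in Appendix C. In (a), the competitor need not be informative or even monotone.

**Corollary 2.4.** *Let Assumptions 1 and 2 hold, and let all non-terminal nodes have the same $\lambda$. If $m=2$, then $L$ is admissible for every $\lambda$. If $m\ge3$, there is a finite $\lambda^*\ge h(\alpha)/m$ such that $L$ is admissible exactly when $\lambda\le\lambda^*$.*

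*Proof.* For $m=2$ we have $\|S\|^2=\max(c_{12},c_{21})\le1$.

In general, keep $\lambda\theta>0$ fixed while $\lambda$ varies. Then $Q_k$ and $a_k$ are fixed, and $\gamma_k$ and $c_{jk}$ are continuous and non-decreasing in $\lambda$. The admissible values therefore form a relatively closed initial segment of $(0,\infty)$. As $\lambda\to\infty$, we have $\gamma_k\to1$ and $\psi_{j_0k}\to1$ for all $k\ne j_0$. The length of row $j_0$ of $S$ thus tends to $\sqrt{m-1}$, so that $\lambda^*<\infty$ for $m\ge3$.

For the lower bound, define $\psi^0_{jk}$ like $\psi_{jk}$, but with stopping probability $(1-\gamma_j)Q_j$ at $j$. Then $\sum_j\psi^0_{jk}\le1$. A comparison path by path gives $\psi_{jk}\le\psi^0_{jk}/(1-\gamma_j)$. Since all $\gamma_k\le\lambda/\{\lambda+h(\alpha)\}$, we obtain $\|S\|^2\le\sum_{j,k}c_{jk}\le m\lambda/h(\alpha)$. ∎

## 3 Examples

### 3.1 Bonferroni-Holm procedure

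Let $m\ge3$, $\alpha_j=\alpha/m$, $g_{jk}=1/(m-1)$ for $j\ne k$, and $\lambda_j=\lambda$. Write $w(\kappa)=\kappa/(m-\kappa)$.

Consider a walk with arbitrary stopping probabilities $\kappa_l>0$. Let $\psi_k$ be the probability of being stopped at $j$ after leaving $k$, and put $\Sigma=\kappa_j+\sum_l(1-\kappa_l)\psi_l$. Conditioning on the first step gives $(m-\kappa_k)\psi_k=\Sigma-\kappa_j1\{k=j\}$. Solving these equations yields
$$\frac\Sigma m=\frac{w(\kappa_j)}{\sum_lw(\kappa_l)},\qquad\psi_k=\{1+w(\kappa_k)\}\frac\Sigma m\quad(k\ne j).\tag{3.1}$$
Here $\Sigma/m$ is the probability of being stopped at $j$ after a uniform start. Therefore
$$\alpha_j^\mu=\alpha\,\frac{w(Q_j(\mu_j))}{\sum_lw(Q_l(\mu_l))}.\tag{3.2}$$

For a given $\theta$, define
$$w_k=w(Q_k),\qquad B_k=\frac{\gamma_k(1+w_k)}{1+\gamma_kw_k},\qquad\omega_k=\frac{w_k(1-B_k)}{\sum_lw_l(1-B_l)}.$$
If $\theta_k>0$, then $B_k/(1-B_k)=\lambda(1+w_k)/h(a_k)$, and otherwise $B_k=0$. Since $w_k\le1/(m-1)$,
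$$B_k\le B(a_k),\qquad\text{where } B(a)=\frac{\Lambda}{\Lambda+h(a)},\quad\Lambda=\frac{m\lambda}{m-1}.\tag{3.3}$$

**Lemma 3.1.** *For the Holm graph, $\|S(\theta)\|\le1$ if and only if $\sigma:=\sum_kB_k(1-\omega_k)\le1$.*

*Proof.* We have $w((1-\gamma_k)Q_k)=w_k(1-B_k)$. By (3.1), $c_{jk}=A_jB_k$ for $j\ne k$, where
$$A_j=\frac{w_j}{w_j+\sum_{l\ne j}w_l(1-B_l)}.$$
Note that $\omega_j/A_j=1-B_j(1-\omega_j)$. The positive vector $r_j=\omega_j/\sqrt{A_j}$ therefore satisfies
$$(S^\top r)_k=\sqrt{B_k}\,(1-\omega_k),\qquad(SS^\top r-r)_j=(\sigma-1)\sqrt{A_j}.$$
Take the inner product with a non-negative eigenvector of $SS^\top$ for the eigenvalue $\|S\|^2$. This shows that $\|S\|^2-1$ and $\sigma-1$ have the same sign. ∎

**Theorem 3.2.** *For the Holm graph with $m\ge3$ and $\alpha\le0.15$, the bounds $L$ are admissible if and only if*
$$\lambda\ \le\ \lambda^*=\frac{m-1}{m-2}\cdot\frac{\varphi(z_{\alpha/m})}{\alpha}.$$

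*Proof.* Let $\theta>0$ and $W=\sum_l w_l$. Then $B_k/(1-B_k)=\beta(w_k)$ with $\beta(s)=\lambda(1+s)/h(\alpha s/W)$. By Lemma A.2, on $0<s\le\max_lw_l$,
$$0<\frac{d\log\beta}{d\log s}<\frac1m+\frac12<1.$$
Hence both $B_k$ and $\omega_k\propto w_k/\{1+\beta(w_k)\}$ are ordered like the $w_k$. Chebyshev's sum inequality gives $\sum_k\omega_kB_k\ge\frac1m\sum_kB_k$.

The function $B$ in (3.3) is an increasing concave function of $1/h$, so it is concave by Lemma A.2. Consequently,
$$\sigma\le\frac{m-1}m\sum_kB(a_k)\le(m-1)B(\alpha/m),$$
with equality in the limit $\theta\downarrow0$. The right side is at most one exactly when $\lambda\le\lambda^*$. Lemma 3.1 and Theorem 2.3 complete the proof. ∎

For $\alpha=0.025$ and unit standard errors, the formula gives the following rounded values.

| $m$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\lambda^*$ | 1.82 | 1.06 | 0.77 | 0.35 |
| smallest admissible $q$ | 0.16 | 0.35 | 0.46 | 0.71 |

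The column $m=5$ is the setting of the trade-off curve in Figure 3 of BKS.

### 3.2 Fixed sequence procedure

**Proposition 3.3.** *For the fixed sequence $H_1\to H_2\to H_3$ with $\alpha\le0.15$, the bounds $L$ are admissible if and only if $\lambda_1\lambda_2\le h(\alpha/2)^2$. Otherwise, there is an informative improvement that leaves $L_1$ and $L_2$ unchanged and rejects $H_3$ on an additional set of positive measure.*

*Proof.* For $\theta_1,\theta_2>0$, the non-zero coefficients are
$$c_{21}=\gamma_1Q_2,\qquad c_{31}=\gamma_1\{1-(1-\gamma_2)Q_2\},\qquad c_{32}=\gamma_2.$$
The matrix $I-SS^\top$ is positive semidefinite exactly when $c_{31}\le(1-c_{21})(1-c_{32})$. This simplifies to $\gamma_1+\gamma_2\le1$, that is, to $\lambda_1\lambda_2\le h(a_1)h(a_2)$.

The pair $(a_1,a_2)$ ranges over all positive pairs with sum below $\alpha$. Since $1/h$ is increasing and concave, the infimum of $h(a_1)h(a_2)$ is $h(\alpha/2)^2$. The last assertion follows from the construction in Appendix C.2 with $j_0=3$ and $\theta_3^0=0$. ∎

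With equal weights, unit standard errors and $\alpha=0.025$, the smallest admissible weight is $q\approx0.075$.

### 3.3 The possible gain for small information weights

We return to the Holm graph. Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered p-values and $p_{(0)}=0$. Define
$$P_j^{\rm sum}=\sum_{i=1}^m\min(p_i,p_j),\qquad P_j^{\max}=\max_{i\ge1:\,p_{(i)}\le p_j}\big\{p_{(i-1)}+(m-i+1)p_{(i)}\big\}.$$
These are the adjusted p-values of two step-down tests. Before dividing $\alpha$ among the remaining hypotheses, the first test subtracts the *sum* of the p-values rejected so far. The second subtracts only their *maximum*. Holm's test subtracts nothing.

**Theorem 3.4.** *For the Holm graph with $m\ge3$ and $\alpha\le0.15$, the following holds.*

*(a) For every $\lambda$, $L_j\ge0$ implies $P_j^{\rm sum}\le\alpha$. If $P_j^{\rm sum}<\alpha$, then $L_j>0$ for all sufficiently large $\lambda$.*

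*(b) For every $\lambda$ and every valid, non-decreasing $L'\ge L$, $L_j'\ge0$ implies $P_j^{\max}\le\alpha$.*

*(c) One can choose valid informative bounds $L'\ge L$, one for each $\lambda$, such that at every data point with $P_j^{\max}<\alpha$ we have $L_j'>0$ for all sufficiently large $\lambda$.*

The proof is in Appendix D. By (a), the BKS test does not tend to Holm's test as $q\to0$. By (b) and (c), the best limit available to monotone improvements is the test based on $P^{\max}$.

The difference can be large. Let $P_j^{\rm H}=\max_{i:p_{(i)}\le p_j}(m-i+1)p_{(i)}$ be Holm's adjusted p-value. Inserting $p_{(i)}\le P_j^{\rm H}/(m-i+1)$ gives
$$P_j^{\rm sum}\le\Big(1+\frac12+\dots+\frac1m\Big)P_j^{\rm H},\qquad P_j^{\max}\le\frac32\,P_j^{\rm H}.$$
Both are equalities for the largest p-value when $p_{(i)}$ is proportional to $1/(m-i+1)$.

As an illustration, take $\alpha=0.025$ and the p-values $0.004$, $0.005$, $0.006$, $0.009$, $0.015$. The BKS bounds reject at most two hypotheses, whatever $q$ is. For small $q$, the bounds in (c) reject all five, and they are never below the BKS bounds on any data set.

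## 4 Discussion

Under our assumptions, lowering $q$ is a true trade-off only down to the threshold $e^{-\lambda^*}$. Above the threshold, no method that is valid under arbitrary dependence dominates the BKS intervals. Below it, the projection leaves level unused under every dependence structure at some parameter points, and informative bounds can recover part of it. This happens although the local levels of each dual graph sum to $\alpha$. The threshold depends only on the graph, the level and the standard errors, so it is available when a trial is planned.

**Restrictions and outlook.** Our improvements establish what is possible and are not tuned for practical use. The one in Theorem 2.3(b) is a local modification. In Theorem 3.4(c), the bounds of the additionally rejected hypotheses are positive but small, and the proof does not say how large $\lambda$ must be. Explicit admissible intervals below the threshold remain to be found. Without Assumption 2, we have shown only that the norm condition is sufficient for admissibility.

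## Appendix A. Auxiliary results

For a fixed $\theta\in\mathbb R^m$, we identify the data $x$ with $u=(p_k(\theta_k))_k\in(0,1)^m$. The possible distributions of $u$ are the copulas, that is, all distributions with uniform marginals.

### A.1 Comparison of solutions

The first lemma largely restates properties known from BKS.

**Lemma A.1.**

*(a) If $p_j(\mu_j)\le\alpha_j^\mu$ for all $j$, then $\mu\le L$. If $p_j(\mu_j)\ge\alpha_j^\mu$ for all $j$, then $\mu\ge L$.*

*(b) $L$ is the unique solution of (1.2). It is continuous and non-decreasing in $x$, and $L_j$ is strictly increasing in $x_j$ where it is finite.*

*(c) The set $J=\{j:L_j\ge\theta_j\}$ satisfies $\sum_Ju_j\le\sum_Ja_j$. In particular, $u>a$ implies $L<\theta$.*

*Proof.* Suppose that $\mu\ge\mu'$ on a set $J$ and $\mu\le\mu'$ on its complement. Put $\tau=\mu\vee\mu'$. Since $y$ is non-decreasing,
$$\sum_J\alpha_j^\mu\le\sum_J\alpha_j^\tau=\alpha-\sum_{J^c}\alpha_j^\tau\le\alpha-\sum_{J^c}\alpha_j^{\mu'}=\sum_J\alpha_j^{\mu'}.\tag{A.1}$$
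In the first case of (a), take $\mu'=L$ and $J=\{j:\mu_j>L_j\}$. Then $\sum_Jp_j(\mu_j)\le\sum_Jp_j(L_j)$, so $J$ is empty. The second case is symmetric. Part (c) follows from (A.1) with $\mu=L$ and $\mu'=\theta$.

Uniqueness and monotonicity follow from (a). Since $L_j\le x_j-z_\alpha$, uniqueness and compactness give continuity. If $x_j$ increased and a finite $L_j$ stayed constant, the left side of (1.2) would decrease strictly and the right side would not. ∎

### A.2 Inequalities for the normal tail

Let $\bar a=\bar\Phi(1)$, so that $\bar a>0.158>\alpha$.

**Lemma A.2.** *On $(0,\bar a]$, the function $1/h$ is concave and $0<-d\log h/d\log a<1/2$. For $0<b<f<u\le\bar a$,*
$$h(b)\,\frac{z_f-z_u}{u-f}<\frac{\log(f/b)}{f-b}.\tag{A.2}$$

*Proof.* Write $z=z_a\ge1$ and $h=h(a)$. We use the inequalities
$$0<h(h-z)<1,\qquad h>\tfrac14\big(3z+\sqrt{z^2+8}\big)$$
of Sampford (1953). For $z\ge1$, the second implies $h>z+1/(2z)\ge3/2$. Since $dh/d\log a=-(h-z)$, the bound on the logarithmic derivative follows.

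Next, $d(1/h)/da=(1-z/h)/\varphi(z)$. The derivative of this expression with respect to $z$ is $\{2z-(1+2z^2)/h\}/\varphi(z)>0$. As $z$ decreases with $a$, the function $1/h$ is concave.

Finally, let $t=\log(f/b)$. Integrating $h-z<1/h$ gives
$$h(b)\le h(f)+t/h(f)\le h(f)(1+t/2).$$
Also $(z_f-z_u)/(u-f)\le1/\varphi(z_f)=1/\{fh(f)\}$. Now (A.2) follows from $1+t/2<t/(1-e^{-t})$. ∎

### A.3 The boundary of the non-coverage region

Fix $\theta$ and put $y^0=y(\theta)$. For a node $k$, $0\le y\le y_k^0$ and $a_k\le u<1$, let $\ell_k(y,u)$ be the solution $\ell$ of
$$\bar\Phi(z_u+\theta_k-\ell)=y\,Q_k(\ell),\tag{A.3}$$
and let $f_k(y,u)$ be the common value of the two sides. For $y=0$ put $\ell_k=-\infty$ and $f_k=0$. Thus $f_k$ is the level that node $k$ keeps when it receives $y$.

The function $\ell_k$ is non-decreasing in $y$, non-increasing in $u$, and at most $\theta_k$. The level passed on, $y-f_k=y\{1-Q_k(\ell_k)\}$, is continuous and has the same monotonicity. Define
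$$\bar f_k(y,u)=(1-\gamma_k)Q_ky+\gamma_ku.$$

**Lemma A.3.** *If $\gamma_k=0$, then $f_k=\bar f_k$. If $\gamma_k>0$, then $\bar f_k$ is the tangent plane of $f_k$ at $(y_k^0,a_k)$. In that case $f_k\le\bar f_k$ for $u\le\bar a$, with strict inequality if also $u>a_k$.*

*Proof.* If $\gamma_k=0$, then either $y=0$ or $Q_k(\ell_k)=Q_k=1$, and the claim is immediate.

Let $\gamma_k>0$. Differentiating the two sides of (A.3) at $(y_k^0,a_k)$ gives
$$df=du+a_kh(a_k)\,d\ell,\qquad df=Q_k\,dy-\lambda_ka_k\,d\ell.$$
Eliminating $d\ell$ yields the tangent plane.

Put $b=Q_ky$, so that $b\le a_k\le u$. The cases $b=0$ and $b=u$ are immediate. Otherwise $b<\bar f_k<u$ and $\lambda_k=h(a_k)(\bar f_k-b)/(u-\bar f_k)$. Since $h(a_k)\le h(b)$, inequality (A.2) gives
$$\log(\bar f_k/b)>\lambda_k(z_{\bar f_k}-z_u).$$
On the other hand, $f_k\le be^{\lambda_k(\theta_k-\ell_k)}$ and $\theta_k-\ell_k=z_{f_k}-z_u$. Hence
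$$\log(f_k/b)\le\lambda_k(z_{f_k}-z_u).$$
The function $s\mapsto\log s-\lambda_kz_s$ is increasing, so $f_k<\bar f_k$. ∎

**Lemma A.4.** *Fix $j$ and consider data with $v_k:=u_k-a_k\ge0$ for all $k\ne j$. There is a non-decreasing function $T_j$ of $v=(v_k)_{k\neq j}$, with values in $[0,a_j]$, such that*
$$L_j\ge\theta_j\iff a_j-u_j\ge T_j(v).$$
*It has the following properties.*

*(a) $T_j(v)=\sum_kc_{jk}v_k+o(|v|)$ as $v\to0$.*

*(b) For every $\delta>0$ there is an $\varepsilon>0$ such that, whenever $u_k\le\bar a$ for all $k\ne j$,*
$$T_j(v)\le\sum_kc_{jk}\big(v_k-\varepsilon1\{v_k\ge\delta\}\big).$$

*Proof.* Consider the map
$$\Psi(y)_i=\alpha_i+g_{ji}(1-Q_j)y_j+\sum_{k\ne j}g_{ki}\{y_k-f_k(y_k,u_k)\}.$$
It is continuous and monotone, and it maps the box $[0,y^0]$ into itself. Its iterates from $y^0$ decrease to a fixed point $y$, which is non-increasing in $v$. Put $d=y^0-y$ and $T_j=Q_jd_j$.

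Let $\mu_j=\theta_j$ and $\mu_k=\ell_k(y_k,u_k)$ for $k\ne j$. By (1.1), $y=y(\mu)$. Hence $p_k(\mu_k)=\alpha_k^\mu$ for $k\ne j$, and $\alpha_j^\mu=a_j-T_j$. If $u_j\le\alpha_j^\mu$, then $L\ge\mu$ by Lemma A.1. If $u_j>\alpha_j^\mu$, then $L\le\mu$, and $L_j=\theta_j$ is impossible because it would give $u_j=\alpha_j^L\le\alpha_j^\mu$. This proves the equivalence.

Let $\kappa_l$ be the stopping probabilities of Definition 2.1, and let $e_k=(\bar f_k-f_k)(y_k,u_k)$. Subtracting the equations for $y^0$ and $y$ gives
$$d_i=\sum_kg_{ki}(1-\kappa_k)d_k+\sum_{k\ne j}g_{ki}(\gamma_kv_k-e_k).$$
Summing the Neumann series, we obtain
$$T_j(v)=\sum_{k\ne j}\psi_{jk}(\gamma_kv_k-e_k).$$
For small $v$, Lemma A.3 gives $e_k\ge0$ and therefore $d=O(|v|)$. Tangency then gives $e_k=o(|v|)$, which proves (a).

For (b), let $\gamma_k>0$. The function $(\bar f_k-f_k)/\gamma_k$ is continuous and positive on the compact set $[0,y_k^0]\times[a_k+\delta,\bar a]$. It is therefore bounded below there by some $\varepsilon>0$. ∎

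By (a) and $0\le T_j\le a_j$, row $j$ of $S$ vanishes whenever $a_j=0$.

## Appendix B. Proof of Theorem 2.2

Let $\mathcal N\subset(0,1)^m$ be the set on which $L$ fails to cover $\theta$. It is relatively closed. By Lemma A.1(c), it is contained in $\bigcup_j\{u_j\le a_j\}$, so $\alpha^*(\theta)\le\alpha$.

### B.1 The case $\|S\|\le1$

We prove a stronger statement, which is needed for Theorem 2.3.

**Proposition B.1.** *Let $\|S(\theta)\|\le1$. Then $P(\mathcal N)=\alpha$ for some copula. Moreover, for every measurable $D\subset\{u>a\}$ of positive Lebesgue measure, there is a copula with $P(\mathcal N\cup D)>\alpha$.*

*Proof.* Apply the Perron-Frobenius theorem to the irreducible blocks of $\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$. This gives positive vectors $r,s$ with $Ss\le r$ and $S^\top r\le s$. The numbers $\pi_{jk}=S_{jk}r_j/s_k$ then satisfy
$$\sum_j\pi_{jk}\le1,\qquad\sum_{k:\,c_{jk}>0}c_{jk}/\pi_{jk}\le1.\tag{B.1}$$

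Let $\Omega$ be the disjoint union of the intervals $\Omega_j=\{(j,t):0<t<a_j\}$. With Lebesgue measure, it has mass $\alpha$. On $\Omega_k$ put $U_k=a_k-t$. Order the remaining points $(j,t)$ by $t/\pi_{jk}$, placing those with $\pi_{jk}=0$ last, in lexicographic order. At these points, let $U_k-a_k$ be the measure of the preceding points in $\Omega\setminus\Omega_k$.

The image measure of each $U_k$ is Lebesgue measure on $(0,\alpha)$. By the first inequality in (B.1), $U_k-a_k\le t/\pi_{jk}$ on $\Omega_j$ whenever $\pi_{jk}>0$. By the second,
$$\sum_{k\ne j}c_{jk}(U_k-a_k)\le t=a_j-U_j\qquad\text{on }\Omega_j.\tag{B.2}$$
Lemma A.4(b) now shows that $U\in\mathcal N$.

Any measure whose marginals are dominated by Lebesgue measure can be completed to a copula, by adding the suitably normalized product of the missing marginals. This proves the first assertion.

For the second, shrink $D$ so that $u_k\ge a_k+\delta$ on $D$ for all $k$ and some $\delta>0$. Take an $\varepsilon$ for which Lemma A.4(b) holds for all $j$, and let $0<\eta<\min(\varepsilon,\bar a-\alpha)$. Let $\nu$ be $\eta$ times Lebesgue measure on $D$, with marginals $\nu_k$. Define
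$$F_k(s)=s-\nu_k((0,s]),\qquad\tilde U_k=F_k^{-1}(U_k).$$
Then $U_k\le\tilde U_k\le U_k+\eta<\bar a$, and $\tilde U_k=U_k$ whenever $U_k\le a_k+\delta$. By (B.2) and Lemma A.4(b), $\tilde U$ still lies in $\mathcal N$.

The sum of $\nu$ and the image measure of $\tilde U$ has marginals dominated by Lebesgue measure. It gives mass $\alpha+\nu(D)$ to $\mathcal N\cup D$, and we complete it to a copula. ∎

### B.2 The case $\|S\|>1$

Let $\rho=\|S\|>1$ and suppose that $\alpha^*(\theta)=\alpha$. The set of copulas is weakly compact and $\mathcal N$ is closed in $(0,1)^m$. Hence some copula attains $P(\mathcal N)=\alpha$. Up to null sets, the events $E_j=\{U_j\le a_j\}$ are then disjoint and contained in $\mathcal N$.

On $E_j$ we thus have $V_k:=U_k-a_k>0$ for all $k\ne j$. Lemma A.1(c) then forces $L_j\ge\theta_j$. Therefore $t:=a_j-U_j\ge T_j(V)$ almost surely on $E_j$.

Fix $\varepsilon>0$. By monotonicity of $T_j$ and Lemma A.4(a), there is a $\delta>0$ with
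$$(1+\varepsilon)T_j(V)\ge\sum_kc_{jk}\min(V_k,\delta).$$
(Evaluate $T_j$ at the vector with entries $\min(V_k,\delta)1\{c_{jk}>0\}$.) For small $t$, this forces $V_k<\delta$ whenever $c_{jk}>0$. Hence there is a $\tau>0$, smaller than all positive $a_j$, such that $t\le\tau$ implies $\sum_kc_{jk}V_k\le(1+\varepsilon)t$.

Let $r,s$ be non-negative unit vectors with $Ss=\rho r$. For $0<\eta<\tau$ put $V_k'=V_k+\varepsilon\eta/m$. On $E_j\cap\{\eta\le t\le\tau\}$, the inequality between arithmetic and geometric means gives
$$\frac{2\rho r_j^2}t=\sum_{k\ne j}\frac{2r_jS_{jk}s_k}t\le\sum_{k\ne j}\Big(\frac{r_j^2c_{jk}V_k'}{t^2}+\frac{s_k^2}{V_k'}\Big)\le\frac{(1+2\varepsilon)r_j^2}t+\sum_{k\ne j}\frac{s_k^2}{V_k'}.$$
Integrate over these disjoint events and sum over $j$, noting that $r_j=0$ if $a_j=0$. Since the marginals are uniform,
$$(2\rho-1-2\varepsilon)\log\frac\tau\eta\le\sum_ks_k^2\int_0^1\frac{dv}{v+\varepsilon\eta/m}=\log\Big(1+\frac m{\varepsilon\eta}\Big).$$
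Letting $\eta\to0$ gives $\rho\le1+\varepsilon$. For small $\varepsilon$ this is a contradiction. ∎

## Appendix C. Proof of Theorem 2.3

### C.1 Proof of Part (a)

Suppose the assertion fails. Then there are an index $j$, a rational number $r$ and a set $D_0\subset O$ of positive measure on which $L_j<r<L_j'$. Choose $x^0\in D_0$ such that each of its neighbourhoods meets $D_0$ in positive measure. By continuity, there is an $x^1\in O$ with $x^1>x^0$ and $L_j(x^1)<r$.

Let $\theta$ be $L(x^1)$, with any component $-\infty$ replaced by $\min(r,0)$. The replacement changes neither the local levels nor $S$, so $\|S(\theta)\|\le1$. By (1.2), $x<x^1$ implies $u>a$.

The set $D=D_0\cap\{x<x^1\}$ has positive measure, and $L'$ fails to cover $\theta$ on $\mathcal N\cup D$. By Proposition B.1, $L'$ is not valid. ∎

### C.2 Proof of Part (b)

*Restriction to positive parameters.* Each $c_{jk}$ is a sum over paths of non-negative products that are non-decreasing in the $\gamma_l$. Replace $\theta$ by $\theta\vee\varepsilon$ and let $\varepsilon\downarrow0$. Then $Q_l$ and $a_l$ converge to their values at $\theta$, and $\liminf\gamma_l\ge\gamma_l(\theta)$. By Fatou's lemma, $\liminf\|S(\theta\vee\varepsilon)\|\ge\|S(\theta)\|$.

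We may therefore fix $\theta^0$ with $\|S(\theta^0)\|>1$ and $\theta_k^0>0$ at all non-terminal nodes. By Assumption 2, all its local levels are positive. For any $\theta$, call
$$x^\theta=(\theta_k+z_{\alpha_k^\theta})_k\in(-\infty,\infty]^m$$
its *corner*. If the corner is finite, then $L(x^\theta)=\theta$ by (1.2) and uniqueness. Let $x^0$ be the corner of $\theta^0$.

*Smoothness.* Near $x^0$, equation (A.3) defines smooth functions $\ell_k$ and $f_k$. The system $y_i=\alpha_i+\sum_kg_{ki}(y_k-f_k)$ has the uniquely solvable linearization
$$dy_i=\sum_kg_{ki}\big[\{1-(1-\gamma_k)Q_k\}\,dy_k-\gamma_k\,du_k\big].$$
By the implicit function theorem, $y$ and $L_k=\ell_k(y_k,u_k)$ are smooth near $x^0$. Every $k\ne j_0$ has $\gamma_k>0$ and a path to $j_0$. Hence $\partial y_{j_0}/\partial u_k<0$ for $k\ne j_0$, and $\partial y_{j_0}/\partial u_{j_0}\le0$. Since $\partial\ell_{j_0}/\partial y>0>\partial\ell_{j_0}/\partial u$, all derivatives $\partial L_{j_0}/\partial x_k$ are positive at $x^0$.

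*Unused level.* For a sufficiently small closed ball $K$ around $x^0$ and sufficiently small $\eta>0$,
$$P\big(\max_j(L_j-\theta_j)\ge-\eta\big)<\alpha\quad\text{for all }\theta\in L(K)\text{ and all copulas}.\tag{C.1}$$
Otherwise, take counterexamples with $\theta\to\theta^0$, $\eta\to0$ and weakly convergent copulas. Continuity of $L$ and the portmanteau theorem would give $\alpha^*(\theta^0)\ge\alpha$, contrary to Theorem 2.2.

*The improvement.* Let $\chi$ be a smooth function supported in $K$, with $0\le\chi\le1$ and $\chi(x^0)=1$. Put
$$L_{j_0}'=L_{j_0}+\eta\chi,\qquad L_j'=L_j\quad(j\ne j_0).$$
For small $K$ and $\eta$, the partial derivatives of $L'_{j_0}$ stay positive on $K$. The same bounds are finite as before, and no sign changes at a non-terminal node. So $L'$ is continuous and informative. For $\theta\in L(K)$, its validity follows from (C.1).

For any other $\theta$ we have $x^\theta\notin K$. Given $x<x^\theta$, there is then a point $x'\notin K$ with $x\le x'<x^\theta$. By Lemma A.1(c),
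$$L'(x)\le L'(x')=L(x')<\theta.$$
Non-coverage is thus confined to $\bigcup_j\{u_j\le a_j\}$, which has probability at most $\alpha$. ∎

## Appendix D. Proof of Theorem 3.4

We use the representation
$$P_j^{\max}=\max_{J\ni j}\Big\{|J|\,p_J+\max_{k\notin J}\min(p_k,p_J)\Big\},\qquad p_J=\min_{i\in J}p_i,\tag{D.1}$$
where an empty maximum is zero. To verify it, let $i$ be the first rank with $p_{(i)}=p_J$. If $|J|=m-i+1$, the expression in braces equals $p_{(i-1)}+(m-i+1)p_{(i)}$. If $J$ is smaller, it is at most $(m-i+1)p_{(i)}$. In the original definition, later ranks within a tie do not raise the maximum. By (D.1), $P_j^{\max}$ is continuous and non-decreasing in the p-values.

### D.1 Proof of Part (a)

By (3.2), a node with $\mu_i\le0$ has the largest of the levels $\alpha_l^\mu$. Let $L_j\ge0$. If $L_i\ge0$, then $\alpha_i^L\ge p_i$. If $L_i<0$, then $\alpha_i^L\ge\alpha_j^L\ge p_j$. Summing over $i$ gives $\alpha\ge P_j^{\rm sum}$.

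Now let $L_j\le0$. Then $\alpha_i^L\le\alpha_j^L\le p_j$ for all $i$. Distinguishing $L_i\le c$ from $L_i>c$ and using $w(Q)\le Q\,w(1)$, we also obtain
$$\alpha_i^L\le\max\{p_i(c),\ \alpha e^{-\lambda c}\}\qquad\text{for all }c>0.\tag{D.2}$$
If $L_j\le0$ along a sequence $\lambda\to\infty$, then $\limsup\alpha_i^L\le\min(p_i,p_j)$ for all $i$. Hence $\alpha\le P_j^{\rm sum}$. ∎

### D.2 Proof of Part (b)

Suppose that $P_j^{\max}>\alpha$ at $x$. By (D.1), there are $J\ni j$ and $k\notin J$ with
$$|J|\,p_J+\min(p_k,p_J)>\alpha.$$
(If $J$ contains all indices, omit $k$ throughout.) Let $O$ be the open set of data $x'$ that satisfy this inequality and have $x_i'>C$ for all $i\notin J\cup\{k\}$.

On $O$ we have $P_i^{\rm sum}>\alpha$ for $i\in J$, so $L_i<0$ by Part (a). Consider $\theta=L(x')$ with $x'\in O$. Then $B_i=0$ on $J$, and $B_k\le B(\alpha)<1$. By (3.3) and (D.2) with $c=C/2$, the remaining $B_i$ tend to zero uniformly as $C\to\infty$.

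For large $C$, Lemma 3.1 and Theorem 2.3(a) therefore give $L'=L$ almost everywhere on $O$. The open set $O\cap\{x'>x\}$ is non-empty. It thus contains a point with $L_j'(x)\le L_j'(x')=L_j(x')<0$. ∎

### D.3 Proof of Part (c)

Fix $\varepsilon\in(0,\alpha)$ and define
$$L_j'=\begin{cases}\max\{L_j,\ \lambda^{-2}\Phi(x_j)\}&\text{if }P_j^{\max}\le\alpha-\varepsilon,\\ L_j&\text{otherwise.}\end{cases}$$
These bounds are informative by (D.1). We show that they are valid for all sufficiently large $\lambda$. Part (c) then follows by letting $\varepsilon$ tend to zero slowly enough as $\lambda\to\infty$, and taking $L'=L$ for small $\lambda$.

Suppose that along a sequence $\lambda\to\infty$ there are parameters $\theta$ and copulas with non-coverage probability above $\alpha$. After passing to a subsequence,
$$\theta\to\bar\theta\in[-\infty,\infty]^m,\qquad Q_l(\theta_l)\to s_l,\qquad\alpha^\theta\to a.$$
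In this subsection, $a$ denotes this limit. By compactness and Skorokhod's representation, we may also assume that the vectors $(p_l(\theta_l))_l$ converge almost surely to a vector $U$ with uniform marginals. Put
$$I=\{l:\bar\theta_l\le0\},\qquad J=\{l:s_l=1\}\subset I.$$

*First step: $I\setminus J$ has at least two elements.* Since the non-coverage probability exceeds $\alpha$, the bounds $L'$ fail to cover at some $x<x^\theta$, where $L$ covers. Hence for some $j$, which we may take to be fixed, $\theta_j\le\lambda^{-2}$ and $P_j^{\max}\le\alpha-\varepsilon$ at $x$. The latter then also holds at $x^\theta$.

In particular, $j\in J$. By (3.2), $a_l$ vanishes outside $I$, has a common value $a^*$ on $J$, and is smaller than $a^*$ on $I\setminus J$. For $l\in I$, every limit point of the p-value $p_l$ at $x^\theta$ is at least $a_l$. If $|I\setminus J|\le1$, then (D.1) would give
$$\alpha-\varepsilon\ge|J|\,a^*+\sum_{l\in I\setminus J}a_l=\alpha,$$
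which is false.

Let $k,k'\in I\setminus J$ have the smallest and second smallest value of $a_l$ in $I$. Put
$$I'=I\setminus\{k\},\qquad n=|I'|\ge2,\qquad\beta=\max\Big\{a_{k'},\frac\alpha{n+1}\Big\},\qquad\beta_0=\alpha-n\beta.$$
Since $a_k\le a_{k'}<a^*$, we have $a_k<\beta_0\le\beta$.

*Second step: the limiting non-coverage event.* Let $E$ be the event that $L'$ fails to cover for infinitely many members of the sequence. Then $P(E)\ge\alpha$. We claim that almost surely on $E$, one of the following holds.

1. For some $i\in J$ and some $p\in[0,1]^m$ with $p_l\ge U_l$ on $I$, we have $P_i^{\max}(p)\le\alpha-\varepsilon$.
2. For some $i\in I$, we have $U_i\le a_i$ and $\sum_{l\in I}\min(U_l,U_i)\le\alpha$.

If $L_i<\theta_i\le L_i'$ infinitely often, then case 1 holds, with $p$ a limit point of the observed p-values.

Otherwise, $L$ itself fails to cover infinitely often. Each time, lower all $x_l$ by a common amount until $\max_l(L_l-\theta_l)=0$, and call the resulting bounds $\mu$. Then $\mu\le\theta$ and $\mu_i=\theta_i$ for some $i$. For the original data, $p_l(\mu_l)\le\alpha_l^\mu$ for all $l$.

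Along a further subsequence, $i$ and the signs of the $\mu_l$ are fixed, and $\alpha^\mu\to b$. We obtain $0<U_i\le b_i\le a_i$, so $i\in I$. Now let $l\in I$. If $\mu_l\le0$, then $b_l\ge b_i\ge U_i$. If $\mu_l>0$, then $\theta_l-\mu_l\to0$, and hence $b_l\ge U_l$. Summing over $l$ gives case 2.

*Third step: the contradiction.* Suppose that $U_k>\beta_0$ and $U_l>\beta$ for all $l\in I'$. Then case 1 is excluded by (D.1), applied with the set $I'$. In case 2 we would have $i\ne k$, and the sum would exceed $\beta_0+n\beta=\alpha$. Hence, up to a null set,
$$E\subset\{U_k\le\beta_0\}\cup\bigcup_{l\in I'}\{U_l\le\beta\}.$$
The probabilities of the events on the right add up to $\alpha$. Up to null sets, these events are therefore disjoint and contained in $E$.

Choose $0<\delta<\min(\varepsilon,\beta_0-a_k)$. Put $t=\beta_0-U_k$ and $A=\{0<t<\delta\}$. Almost surely on $A$, the event $E$ occurs and $V_l:=U_l-\beta>0$ for all $l\in I'$. Case 1 is again excluded, because (D.1) gives $P_i^{\max}\ge\alpha-t$. So case 2 holds. Its index $i$ is neither $k$ nor $k'$, because $U_k>a_k$ and $U_{k'}>a_{k'}$. The inequality in case 2 becomes $\sum_{l\in I'}\min(V_l,V_i)\le t$, which implies
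$$(n-1)\min_{l\in I'}V_l+\min_{l\in I'\setminus\{k'\}}V_l\le t\qquad\text{on }A.\tag{D.3}$$

If $M$ is the minimum of $r$ of the $V_l$, then $P(A,\ M\le v)\le rv$ by uniformity of the marginals. Therefore
$$\mathbb E[M1_A]\ge\int_0^\infty(\delta-rv)^+\,dv=\frac{\delta^2}{2r}.$$
Since $\mathbb E[t1_A]=\delta^2/2$, taking expectations in (D.3) gives
$$\frac{n-1}n+\frac1{n-1}\le1.$$
This is false for every $n\ge2$, which completes the proof. ∎
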